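# Pivot Decay and Loss of Negative Curvature in the Partial Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial Cholesky factorization of an indefinite matrix $H$ of order $n$ provides a direction of negative curvature. The curvature along this direction can fall short of $\lambda_{\min}(H)$ by a factor of order $4^n$. In the known example the pivots tend to zero. We ask how much curvature can be lost when they do not.

Suppose that diagonal pivoting gives $k\ge2$ positive pivots, and that the ratio of the last to the first is $\sin^{2(k-1)}\theta$, with $0<\theta<\pi/2$. We show that the unit triangular factor $L_k$ of order $k$ satisfies $\|L_k^{-1}\|_\infty\le(1+\cos\theta)^{k-1}$. Up to signs and scaling, Kahan's matrix is the only case of equality.

This inequality separates the three pivot acceptance tests of Forsgren, Gill and Murray. For matrices whose diagonal elements are at most $\kappa|\lambda_{\min}(H)|$, with $\kappa\ge1$, we determine the worst loss under each test to within a factor that depends only on the pivot tolerance. For two tests it is of order $4^n$. For the third it is $\exp\big((2+o(1))\sqrt{n\ln(n\kappa)}\big)$ when $\ln\kappa=o(n)$. The same exponent can be obtained with partial pivoting by omitting small pivots from the back substitution. All results concern exact arithmetic.

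**Keywords:** Negative curvature, Cholesky factorization, diagonal pivoting, Kahan matrix, modified Newton method

## 1. Introduction

Let $H$ be a real symmetric matrix of order $n$ with smallest eigenvalue $-\mu<0$. For a vector $d$ with $d^THd<0$, define

$$\operatorname{loss}(d)=\frac{\mu\,d^Td}{|d^THd|}.$$

The loss is at least one, with equality for an eigenvector of $-\mu$. Directions of bounded loss, suitably scaled, meet the conditions of Moré and Sorensen [MS79] under which a modified Newton method has second-order limit points.

Forsgren, Gill and Murray [FGM93] obtain such a direction by running the Cholesky factorization with diagonal pivoting until a pivot fails an acceptance test. They bound the loss by a multiple of $4^n$, and show that this order is attained by an example based on a matrix of Kahan [Kah66]. They observe that the example has arbitrarily small pivots. They also suggest two stronger acceptance tests. One of these rejects the example, but both are described as having the same theoretical properties as the original test.

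These remarks raise two questions. How large can the loss be if the pivots lie in a given range? And what, if anything, do the stronger tests guarantee?

The first question concerns the inverse of the unit triangular factor $L_k$ after $k$ steps. The classical bounds of order $2^k$ are due to Faddeev, Kublanovskaya and Faddeeva [FKF68] and Higham [Hig90]. Kahan's matrices approach these bounds only as the ratio $K$ of the first pivot to the last tends to infinity. If the multipliers are bounded in magnitude by $\alpha$, then $\|L_k^{-1}\|_\infty\le(1+\alpha)^{k-1}$ (see Lemeire [Lem75] and Higham [Hig87]). The pivots give $\alpha=\sqrt{1-1/K}$, so this bound is exponential for every fixed $K>1$.

Binev *et al.* [BCD+11] and Gilles [Gil26] bound the pivots in terms of widths or singular values; a comparison is made in Section 4. Gu and Miranian [GM04] obtain polynomial bounds for positive-definite matrices by making further interchanges. Other factorizations for modified Newton methods are surveyed by Fang and O'Leary [FO08]. We are not aware of an earlier sharp bound on $L_k^{-1}$ in terms of $K$, or of an analysis that distinguishes the three tests.

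It is shown in Section 3 that

$$\|L_k^{-1}\|_\infty\le\Big(1+\sqrt{1-K^{-1/(k-1)}}\Big)^{k-1}\le\exp\sqrt{(k-1)\ln K}, \tag{1.1}$$

and that the first inequality is attained for every $k\ge2$ and $K>1$. A two-norm version then gives the worst loss of each test, to within a constant depending on the pivot tolerance, when the diagonal of $H$ is bounded by a given multiple of $\mu$. We also show that, for nonsingular $H$, the loss is at most a constant times $n^2\operatorname{cond}(H)^2$.

Throughout, arithmetic is exact, $\|\cdot\|$ is the two-norm, and $\operatorname{cond}(H)=\|H\|\|H^{-1}\|$. The coordinate vectors are written $e_i$, and $e$ is a vector of ones.

## 2. The partial Cholesky factorization

Fix a tolerance $\nu\in(0,1)$ and put $C_\nu=1/(\nu^2(1-\nu))$. Let $B^{(m)}=(b^{(m)}_{ij})_{i,j\ge m}$ be the Schur complement at the start of step $m$, with $B^{(1)}=H$. The candidate pivot is the largest diagonal element of $B^{(m)}$, with ties broken by least index. It is accepted if it is positive and at least $\nu$ times the magnitude of every element

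- in its own row (the *row test*);
- in its own row or on the diagonal of $B^{(m)}$ (the *diagonal test*); or
- in $B^{(m)}$ (the *full test*).

The row test is that of [FGM93, Algorithm 2.1], and the other two are from Section 4 of that paper. The first two examine $O(n)$ elements per step. A positive-definite matrix passes all three tests at every step.

The factorization ends at the first rejection. Let $n_1$ be the number of accepted pivots $p_1,\dots,p_{n_1}$, and let $n_2=n-n_1$. We assume that the interchanges have been applied to $H$ in advance. Then

$$b^{(m+1)}_{ij}=b^{(m)}_{ij}-p_ml_{im}l_{jm},\qquad l_{im}=b^{(m)}_{im}/p_m, \tag{2.1}$$

with $p_1\ge\dots\ge p_{n_1}>0$ and $|l_{im}|\le1/\nu$. The result is

$$H=LBL^T,\qquad L=\begin{pmatrix}L_{11}&\\L_{21}&I\end{pmatrix},\qquad B=\begin{pmatrix}B_1&\\&B_2\end{pmatrix},$$

where $B_1=\operatorname{diag}(p_1,\dots,p_{n_1})$ and $B_2=B^{(n_1+1)}$.

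Let $b_{qr}$ be an element of $B_2$ of largest magnitude $\rho$. Define the $n_2$-vector $v=e_q$ if $q=r$, and $v=(e_q-\operatorname{sgn}(b_{qr})e_r)/\sqrt2$ otherwise. Apart from a scale factor, the direction of [FGM93] is

$$d=\begin{pmatrix}-L_{11}^{-T}y\\v\end{pmatrix},\qquad\text{where}\quad y=L_{21}^Tv. \tag{2.2}$$

The first lemma collects facts from [FGM93]. The proof is included to show that they hold for all three tests.

**Lemma 2.1.** *Let $\lambda_{\min}(H)=-\mu<0$. Then $n_2\ge1$, and for $m\le n_1+1$ the matrix $B^{(m)}$ has an element of magnitude at least $\mu/(n-m+1)$. Moreover,*

$$\rho\ge\frac{\mu}{n_2},\qquad d^THd=v^TB_2v\le-(1-\nu)\rho,\qquad \operatorname{loss}(d)\le\frac{n_2\|d\|^2}{1-\nu}.$$

**Proof.** Since $H$ is not positive definite, $n_2\ge1$. The matrix $H-\operatorname{diag}(0,B^{(m)})$ is positive semidefinite, so $\lambda_{\min}(B^{(m)})\le-\mu$. This gives the bounds on the elements and on $\rho$.

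The last candidate was rejected, so every diagonal element of $B_2$ is at most $\nu\rho$. Hence $v^TB_2v=-\rho$ if $q=r$, and $v^TB_2v=\frac12(b_{qq}+b_{rr})-\rho\le-(1-\nu)\rho$ otherwise. The bound on the loss follows. ∎

### 2.1. The inverse of the triangular factor

For $K\ge1$, define $\Phi_0(K)=1$ and

$$\Phi_j(K)=\Big(1+\sqrt{1-K^{-1/j}}\Big)^j,\qquad j\ge1.$$

The square root is nonincreasing in $j$ and is at most $\min\{1,\sqrt{(\ln K)/j}\}$. Therefore

$$\Phi_j(K)\le\min\big\{2^j,\ \exp\sqrt{j\ln K}\big\}\qquad\text{and}\qquad\Phi_{j+2}(K)\le4\Phi_j(K). \tag{2.3}$$

Also, $\ln\Phi_j(K)=(1+o(1))\sqrt{j\ln K}$ as $(\ln K)/j\to0$.

Let $L_k$ be the leading block of $L_{11}$ of order $k$, and let $K\ge p_1/p_k$. If $k=1$ or $K=1$, then (2.1) gives $L_k=I$. Otherwise define $\theta\in(0,\pi/2)$ by $\sin^{2(k-1)}\theta=1/K$, and put

$$c=\cos\theta,\qquad \Phi=\Phi_{k-1}(K)=(1+c)^{k-1},\qquad a=\frac{1-c}{c},\qquad\omega=(1+c)^2(1-c^2)^a.$$

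The logarithm of $(1+t)^2(1-t^2)^a$ has derivative $2(1-t/c)/(1-t^2)$. Hence

$$(1+t)^2\le\omega(1-t^2)^{-a}\qquad(0\le t<1), \tag{2.4}$$

with equality only at $t=c$. Moreover, $c\ln\omega=(1+c)\ln(1+c)+(1-c)\ln(1-c)\ge c^2$, so that $\omega\ge\exp(c)$. It follows that, for $0\le\delta<1$,

$$\omega(1-\delta)^{-a}\ge\exp\big((c+a)\delta\big),\qquad\text{where}\quad c+a=\frac{1-c+c^2}{c}\ge\max\Big\{1,\frac{3}{4c}\Big\}. \tag{2.5}$$

Finally, define $\phi_i>0$ by $\phi_i^2=\omega^{i-1}(p_1/p_i)^a$. Then $\phi_1=1$, $\phi_k\le\Phi$ and $\phi_i\ge\exp(c/2)\,\phi_{i-1}$. Comparison with geometric series gives

$$\sum_{i=1}^k\phi_i^2\le\frac{2\Phi^2}{c}\qquad\text{and}\qquad\sum_{i=1}^k\phi_i\le\frac{3\Phi}{c}. \tag{2.6}$$

The next lemma is the basis of the analysis. Its proof follows an average of the diagonal of the Schur complement through the back substitution, using the magnitudes of the solution components as weights. Any growth in the solution forces this average to increase, and the average cannot exceed the current pivot.

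**Lemma 2.2.** *Let $2\le k\le n_1$, $K>1$ and $K\ge p_1/p_k$. For $1\le i\le k$, the vector $x=L_k^{-T}e_i$ satisfies*

$$\|x\|_1\le\phi_i\qquad\text{and}\qquad\|x-e_i\|^2\le\tfrac43\,c\,\phi_i^2.$$

**Proof.** We have $x_i=1$, $x_j=0$ for $j>i$, and $x_m=-\sum_{j>m}l_{jm}x_j$ for $m<i$. For $m\le i$, define

$$S_m=\sum_{j\ge m}|x_j|,\qquad u_m=\frac1{S_m}\sum_{j\ge m}|x_j|\,b^{(m)}_{jj}.$$

Then $S_i=1$ and $u_i=p_i$. Since $p_j\le b_{jj}^{(m)}\le p_m$ for $m\le j\le k$, we have $0<u_m\le p_m$.

For $m<i$, put $t_m=|x_m|/S_{m+1}$, so that $S_m=(1+t_m)S_{m+1}$. The Cauchy–Schwarz inequality gives

$$\sum_{j>m}|x_j|\,l_{jm}^2\ge\frac{x_m^2}{S_{m+1}}=t_m^2S_{m+1}. \tag{2.7}$$

By (2.1),

$$S_mu_m=S_{m+1}u_{m+1}+p_m\Big(|x_m|+\sum_{j>m}|x_j|\,l_{jm}^2\Big).$$

Dividing by $S_{m+1}$ and using (2.7), we obtain

$$(1+t_m)u_m\ \ge\ u_{m+1}+t_m(1+t_m)p_m\ \ge\ u_{m+1}+t_m(1+t_m)u_m. \tag{2.8}$$

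Thus $(1-t_m^2)u_m\ge u_{m+1}$. In particular $t_m<1$, and

$$\prod_{m<i}(1-t_m^2)\ge\frac{u_i}{u_1}\ge\frac{p_i}{p_1}. \tag{2.9}$$

Let $\Psi_m=\prod_{j=m}^{i-1}\omega(1-t_j^2)^{-a}$, with $\Psi_i=1$. Then $S_m^2\le\Psi_m$ by (2.4), and $\Psi_1\le\phi_i^2$ by (2.9). This proves the first bound.

By (2.5), $\Psi_m\ge\big(1+3t_m^2/(4c)\big)\Psi_{m+1}$. Hence

$$x_m^2=t_m^2S_{m+1}^2\le t_m^2\Psi_{m+1}\le\tfrac43\,c\,(\Psi_m-\Psi_{m+1}).$$

Summing over $m<i$ proves the second bound. ∎

To bound $d$ without an extra factor depending on $n$ or $K$, we need an estimate suited to the right-hand side in (2.2).

**Lemma 2.3.** *Let $1\le k\le n_1$ and $K\ge p_1/p_k$. If $z\in\mathbb R^k$ satisfies $\sum_{j=m}^kp_jz_j^2\le\eta p_m$ for $1\le m\le k$, then*

$$\|L_k^{-T}z\|^2\le27\,\eta\,\Phi_{k-1}(K)^2.$$

**Proof.** If $k=1$ or $K=1$, then $L_k=I$ and $\|z\|^2\le\eta$. Otherwise put $g_0=0$ and $g_m=\phi_m/p_m$, which is an increasing sequence. For $m\ge2$, let $\delta_m=1-p_m/p_{m-1}$. Summation by parts gives

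$$\sum_{i=1}^k\phi_iz_i^2=\sum_{m=1}^k(g_m-g_{m-1})\sum_{j=m}^kp_jz_j^2\le\eta\Big(\phi_k+\sum_{m=2}^k\delta_m\phi_{m-1}\Big).$$

By (2.5), $\phi_m/\phi_{m-1}\ge1+\delta_m/2$, so that $\delta_m\phi_{m-1}\le2(\phi_m-\phi_{m-1})$. Therefore

$$\|z\|^2\le\sum_i\phi_iz_i^2\le3\eta\Phi.$$

Lemma 2.2, the Cauchy–Schwarz inequality and (2.6) now give

$$\|L_k^{-T}z-z\|\le\sqrt{\frac{4c}3}\sum_i|z_i|\phi_i\le\sqrt{\frac{4c}{3}}\,\sqrt{3\eta\Phi}\,\sqrt{\frac{3\Phi}c}=2\sqrt{3\eta}\,\Phi.$$

Since $\Phi\ge1$, it follows that $\|L_k^{-T}z\|\le3\sqrt{3\eta}\,\Phi$. ∎

### 2.2. The length of the direction of negative curvature

The two stronger tests ensure that Lemma 2.3 applies with $\eta$ depending only on $\nu$.

**Lemma 2.4.** *Under the diagonal test or the full test, the vector $y$ of (2.2) satisfies*

$$\sum_{j=m}^{n_1}p_jy_j^2\le\frac{6p_m}{\nu^2},\qquad1\le m\le n_1.$$

**Proof.** Let $k=n_1$ and $i>k$. The pivot $p_k$ was accepted, so $b^{(k)}_{ii}\ge-p_k/\nu$. By (2.1),

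$$\sum_{j=m}^kp_jl_{ij}^2=b_{ii}^{(m)}-b_{ii}^{(k)}+p_kl_{ik}^2\le p_m+\frac{p_k}\nu+\frac{p_k}{\nu^2}\le\frac{3p_m}{\nu^2}.$$

The result follows from $y_j^2\le l_{qj}^2+l_{rj}^2$. ∎

Next we construct matrices that pass the full test and yet give a long direction. Given $k\ge2$ and $K>1$, define $\theta$ and $c$ as in Section 2.1. Let $L(\theta)$ be the unit lower-triangular matrix of order $k$ with every element below the diagonal equal to $-c$. Put

$$p_j=\sin^{-2(k-j)}\theta,\qquad D(\theta)=\operatorname{diag}(p_1,\dots,p_k),\qquad R=L(\theta)D(\theta)^{1/2}.$$

Then $p_1=K$, $p_k=1$, and $R^T$ is a multiple of Kahan's matrix. Since $c^2p_j=p_j-p_{j+1}$, every diagonal element of the $m$-th Schur complement of $RR^T$ equals $p_m$. Diagonal pivoting therefore makes no interchanges. (The ties may be removed by reducing the magnitude of the multipliers slightly.)

Let $\sigma=\|R^{-1}\|$. By Lemma A.1,

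$$\sigma\ge\max\{1,\tfrac12\Phi_{k-1}(K)\}, \tag{2.10}$$

and there is a unit vector $w$ with positive components such that $\|R^{-T}w\|=\sigma$.

**Lemma 2.5.** *Let $0<\alpha\le1/\nu$, $\alpha<\beta$ and $1\le\beta\le1/\nu+w_k^2$. Define*

$$H=\begin{pmatrix}RR^T&Rw&\\w^TR^T&1-\beta&\\&&-\alpha ee^T\end{pmatrix},$$

*where the last block has order $N\ge1$. Then $\max_ih_{ii}=K$ and $\mu\ge N\alpha$. Under each of the three tests, $n_1=k$, $\rho=\beta$ and*

$$\operatorname{loss}(d)\ge N\alpha(1+\sigma^2)/\beta.$$

**Proof.** The last block has the eigenvalue $-N\alpha$, so $\mu\ge N\alpha$.

If $\beta$ is added to $h_{k+1,k+1}$, the leading block of order $k+1$ becomes the Gram matrix of the rows of $R$ and the row $w^T$. For $m\le k$, the $m$-th Schur complement of this Gram matrix is positive semidefinite. Its last diagonal element is $\sum_{j\ge m}w_j^2\le1\le p_m$, and its other diagonal elements equal $p_m$. Hence all its elements have magnitude at most $p_m$.

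Subtracting $\beta$ changes only the last diagonal element, which then lies in $[-1/\nu,0]$. The elements of $-\alpha ee^T$ lie in the same interval. Thus $p_1,\dots,p_k$ are selected in order and pass the full test, and therefore all three tests.

After these steps, $B_2=\operatorname{diag}(-\beta,-\alpha ee^T)$, and the factorization ends with $q=r=k+1$. Formula (2.2) gives $d=(-R^{-T}w,\,1,\,0)$, so that $\|d\|^2=1+\sigma^2$ and $d^THd=-\beta$. ∎

## 3. Theoretical results

The first theorem states what the first and last pivots imply about the triangular factor. It does not require $H$ to be indefinite. In particular, it applies to the ordinary Cholesky factorization with diagonal pivoting, and hence to the QR factorization with column pivoting.

**Theorem 3.1.** *Suppose that diagonal pivoting on a real symmetric matrix gives positive pivots $p_1,\dots,p_k$, where $k\ge2$ and $p_k/p_1=\sin^{2(k-1)}\theta$ with $0<\theta<\pi/2$. Let $H_k$ be the principal submatrix that has been factorized, and put $\Phi=(1+\cos\theta)^{k-1}$.*

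(a) *We have $\|L_k^{-1}\|_\infty\le\Phi$. Equality holds if and only if $p_j=p_1\sin^{2(j-1)}\theta$ for all $j\le k$ and $L_k=\Sigma L(\theta)\Sigma$ for a diagonal matrix $\Sigma$ of signs.*

(b) *We have $p_k/\lambda_{\min}(H_k)\le\|L_k^{-1}\|^2\le7\Phi^2$. In the case of equality in (a), $p_k/\lambda_{\min}(H_k)\ge\frac14\Phi^2$.*

**Proof.** We apply Section 2.1 to the positive-definite matrix $H_k$, with $K=p_1/p_k$. The bound in (a) follows from Lemma 2.2 and $\phi_i\le\Phi$.

Suppose that equality holds in row $i$. The $\phi_i$ increase strictly, so $i=k$. Equality in (2.4) gives $t_m=c$ for every $m<k$, so no component of $x$ vanishes. Equality must also hold in (2.9), and therefore in (2.7) and (2.8). From (2.8) we obtain $u_m=p_m$, and hence $p_{m+1}=(1-c^2)p_m$. From (2.7), the numbers $l_{jm}\operatorname{sgn}(x_j)$ with $j>m$ are all equal. Their common value is $-x_m/S_{m+1}=-c\operatorname{sgn}(x_m)$. Thus $L_k=\Sigma L(\theta)\Sigma$ with $\Sigma=\operatorname{diag}(\operatorname{sgn}x_j)$. Conversely, for the last row of $L(\theta)^{-1}$ we have $x_m=cS_{m+1}$, so that $\|x\|_1=\Phi$.

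The first inequality in (b) follows from $H_k^{-1}=L_k^{-T}\operatorname{diag}(p_j)^{-1}L_k^{-1}$. Lemma 2.2 and (2.6) give $\|L_k^{-1}-I\|_F^2\le\frac83\Phi^2$, and $(1+\sqrt{8/3})^2<7$. The last assertion is (2.10). ∎

Part (a) and (2.3) give (1.1). Part (b), together with Lemma 2.1 and $\|y\|^2\le2n_1/\nu^2$, shows that under any of the tests, if $n_1\ge1$,

$$\operatorname{loss}(d)\le4C_\nu n^2\exp\Big(2\sqrt{n\ln(p_1/p_{n_1})}\Big).$$

A loss that is exponential in $n$ therefore requires a pivot that is exponentially small relative to the first.

We now compare the tests. Let $W(n,\kappa)$ denote the supremum of $\operatorname{loss}(d)$ over all symmetric $H$ of order $n$ with

$$\lambda_{\min}(H)=-\mu<0\qquad\text{and}\qquad\max_ih_{ii}\le\kappa\mu. \tag{3.1}$$

Define

$$G(n,\kappa)=\max_{1\le N\le n}\ N\,\Phi_{n-N}(N\kappa/\nu)^2.$$

**Theorem 3.2.** *Let $n\ge4$ and $\kappa\ge1$.*

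(a) *Under the row test or the diagonal test,*

$$\tfrac1{96}\,4^n\le W(n,\kappa)\le\tfrac12C_\nu4^n.$$

(b) *Under the full test,*

$$\tfrac1{128}\,G(n,\kappa)\le W(n,\kappa)\le163\,C_\nu\,G(n,\kappa).$$

(c) *Under the full test, if $\nu$ is fixed, $n\to\infty$ and $\ln\kappa=o(n)$, then*

$$\ln W(n,\kappa)=(2+o(1))\sqrt{n\ln(n\kappa)}.$$

**Proof.** Part (a) is essentially contained in [FGM93]. We have $|y_i|\le\sqrt2/\nu$, and Theorem 3.1 applied to $L_i$ gives $\|L_{11}^{-T}e_i\|_1\le2^{i-1}$. Hence $\|d\|^2\le2\cdot4^{n_1}/\nu^2$. The upper bound follows from Lemma 2.1 and $n_24^{n_1}\le4^{n-1}$.

For the lower bound we rescale the example of [FGM93]. With $k=n-2$, let $H=LBL^T$, where

$$L_{11}=L(\theta),\qquad B_1=D(\theta),\qquad B_2=\begin{pmatrix}0&-3K\\-3K&0\end{pmatrix},$$

and every element of $L_{21}$ is $-c$. At step $m\le k$, the diagonal elements lie in $(0,p_m]$ and the off-diagonal elements of the pivot row equal $-cp_m$. Both tests therefore give $n_1=k$. The Rayleigh quotient of $H$ at $e_{n-1}+e_n$ is less than $2K-3K$, so $\mu>K$ and (3.1) holds. Moreover, $d^THd=-3K$, and the first component of $d$ is $\sqrt2\,c(1+c)^{n-3}$. The loss is at least $\frac23c^2(1+c)^{2(n-3)}$, which tends to $4^n/96$ as $\theta\to0$.

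Consider the upper bound in (b). If $n_1=0$, the loss is at most $n/(1-\nu)$, and $G(n,\kappa)\ge n$. Otherwise put $N=n_2+1$. The last accepted pivot passed the full test, so Lemma 2.1 gives $p_{n_1}\ge\nu\mu/N$. Hence $p_1/p_{n_1}\le N\kappa/\nu$. Since $n_1-1=n-N$, Lemmas 2.3 and 2.4 give

$$\|d\|^2\le1+\frac{162}{\nu^2}\,\Phi_{n-N}(N\kappa/\nu)^2.$$

The upper bound follows from Lemma 2.1.

For the lower bound in (b), let $1\le N\le n-3$, and apply Lemma 2.5 with

$$k=n-N-1,\qquad K=N\kappa/\nu,\qquad\alpha=1/\nu,\qquad\beta=1/\nu+w_k^2\le2/\nu.$$

Then (3.1) holds. By (2.10) and (2.3),

$$W(n,\kappa)\ge\frac{N(1+\sigma^2)}2\ge\frac N8\,\Phi_{n-N-2}(K)^2\ge\frac N{128}\,\Phi_{n-N}(K)^2.$$

The first of these inequalities, with $N=n-3$, also gives $W(n,\kappa)\ge n-3$. The three remaining terms in the maximum defining $G$ are at most $16n\le64(n-3)$. This proves (b).

Finally, (2.3) gives $G(n,\kappa)\le n\exp\big(2\sqrt{n\ln(n\kappa/\nu)}\big)$. For $N=\lceil n/\ln n\rceil$ we have $n-N\sim n$ and $\ln(N\kappa/\nu)\sim\ln(n\kappa)=o(n)$. The corresponding term of $G$ has logarithm $(2+o(1))\sqrt{n\ln(n\kappa)}$, which proves (c). ∎

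For example, if $n=50$, $\nu=2/3$ and $\kappa=1$, then $G$ is about $10^9$, whereas $4^n$ is about $10^{30}$.

The full test may require order $n^3$ comparisons. The exponent in (c) can be obtained without them. Run the factorization with the diagonal test, and define $\rho$, $v$ and $y$ as before. Put $\tau=\nu^2(1-\nu)/12$, and let $k$ be the number of accepted pivots with $p_j\ge\tau\rho$. Define

$$\hat d=\begin{pmatrix}-L_k^{-T}(y_1,\dots,y_k)^T\\0\\v\end{pmatrix}, \tag{3.2}$$

where the zero block has length $n_1-k$. The variables associated with small pivots are held fixed, and the back substitution is no longer than that for $d$.

**Theorem 3.3.** *Let $H$ satisfy (3.1) with $\kappa\ge1$, and let the diagonal test be used. Then $\hat d^TH\hat d<0$ and*

$$\operatorname{loss}(\hat d)\le326\,C_\nu\,n_2\min\Big\{4^{n_1},\ \exp\Big(2\sqrt{n_1\ln(n_2\kappa/\tau)}\Big)\Big\}.$$

*For $n\ge4$, the supremum of $\operatorname{loss}(\hat d)$ over these matrices is at least $G(n,\kappa)/128$.*

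**Proof.** The vector $L^T\hat d$ consists of $k$ zeros, followed by $y_{k+1},\dots,y_{n_1}$ and then $v$. If $k<n_1$, then $p_{k+1}<\tau\rho$. Lemmas 2.1 and 2.4 therefore give

$$\hat d^TH\hat d=\sum_{j=k+1}^{n_1}p_jy_j^2+v^TB_2v\le\frac{6\tau\rho}{\nu^2}-(1-\nu)\rho=-\frac{(1-\nu)\rho}2\le-\frac{(1-\nu)\mu}{2n_2}.$$

If $k=0$, then $\|\hat d\|=1$. Otherwise $p_k\ge\tau\mu/n_2$, and Lemmas 2.3 and 2.4 give

$$\|\hat d\|^2\le\frac{163}{\nu^2}\,\Phi_{k-1}(n_2\kappa/\tau)^2.$$

The upper bound follows from (2.3).

In the examples used for Theorem 3.2(b), every accepted pivot is at least one and $\tau\rho\le2\tau/\nu<1$. Hence $\hat d=d$, which gives the lower bound. ∎

The last theorem gives a second necessary condition for a large loss. Its upper bound uses the familiar link in Gaussian elimination between element growth and the conditioning of the triangular factors.

**Theorem 3.4.** *Let $H$ be nonsingular with a negative eigenvalue. Under each of the three tests,*

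$$\operatorname{loss}(d)\le2C_\nu n^2\operatorname{cond}(H)^2.$$

*The exponent of $\operatorname{cond}(H)$ cannot be reduced, even if $n^2$ is replaced by another polynomial in $n$.*

**Proof.** By (2.1), each step changes an element by at most $p_1/\nu^2\le\|H\|/\nu^2$. Hence $\rho\le n\|H\|/\nu^2$. Since $Hd=(0,\,B_2v)$, we have $\|d\|^2\le2n_2\rho^2\|H^{-1}\|^2$. The bound follows from $|d^THd|\ge(1-\nu)\rho$ and $\mu\le\|H\|$.

For $n\ge4$, apply Lemma 2.5 with $k=n-2$, $K=2$, $N=1$, $\alpha=\frac12$ and $\beta=1$. With $x=R^{-T}w$,

$$H^{-1}=\begin{pmatrix}R^{-T}(I-ww^T)R^{-1}&x&\\x^T&-1&\\&&-2\end{pmatrix}.$$

The first block has norm at most one by Lemma A.1(b). Since $\|x\|=\sigma\ge1$, it follows that $\sigma\le\|H^{-1}\|\le2\sigma$. The largest magnitude of an element of $H$ is two, so $2\le\|H\|\le2n$. Therefore

$$\operatorname{loss}(d)\ge\frac{\sigma^2}2\ge\frac{\operatorname{cond}(H)^2}{32n^2}.$$

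Finally, $\operatorname{cond}(H)\ge2\sigma\ge\Phi_{n-3}(2)$, which grows faster than any power of $n$. ∎

## 4. Discussion

As $\kappa\to\infty$ with $n$ fixed, $G(n,\kappa)$ tends to $4^{n-1}$. The three tests thus have the same worst-case order over all matrices, in agreement with [FGM93]. They differ when the negative eigenvalue is not exponentially small relative to the diagonal. Even for $\kappa=1$, however, the full test does not give a polynomial bound.

The direction $\hat d$ may replace $d$ in a linesearch method. Let $\chi=\mu/\operatorname{loss}(\hat d)$ be the magnitude of its Rayleigh quotient, and rescale so that $\|\hat d\|^2=\chi$. Then $\hat d^TH\hat d=-\chi^2$. By Theorem 3.3, the loss is bounded in terms of $n$ and $\nu$ alone. Hence $\hat d^TH\hat d\to0$ implies $\mu\to0$ and $\hat d\to0$, as required in [MS79].

Theorem 3.4 partly explains why exponential losses did not occur in the experiments of [FGM93]. If the eigenvalues are independent and uniform on an interval centered at zero, then $\operatorname{cond}(H)\le n/\epsilon$ with probability at least $1-\epsilon$. On this event the loss of an indefinite $H$ is at most $2C_\nu n^4/\epsilon^2$, whatever the eigenvectors. This bound is still much larger than the observed losses.

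Theorem 3.1(b) also gives a convergence rate for pivoted factorizations. By interlacing, the $k$-th largest eigenvalue of $H$ is at least $\frac17p_1\tan^{2(k-1)}(\theta/2)$. If that eigenvalue is at most $\frac17p_1\zeta^{2(k-1)}$, with $0<\zeta<1$, then $\tan(\theta/2)\le\zeta$, and so

$$\sqrt{p_k/p_1}\le\Big(\frac{2\zeta}{1+\zeta^2}\Big)^{k-1}.$$

For column-pivoted QR with singular values of order $\zeta^k$, the known geometric factors are $2\zeta$ (Binev *et al.* [BCD+11]) and $\sqrt\zeta$ (Gilles [Gil26]). The factor $2\zeta/(1+\zeta^2)$ is smaller than both when $\zeta\le0.29$.

Unlike the result of [Gil26], the bound (1.1) requires the pivots to be exactly maximal. Let $B_1=I$, and let the first $2M$ subdiagonals of $L_k$ equal $-1/M$, with zeros below them. Each pivot is then within a factor $1+2/M$ of the largest diagonal element, and $K=1$. Yet $\|L_k^{-1}\|$ grows exponentially in $k$ for fixed $M$.

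## 5. Summary

We have determined the largest value of $\|L_k^{-1}\|_\infty$ that exact diagonal pivoting permits when the first and last pivots are positive and prescribed. Kahan's matrix is extremal for every value of its parameter.

For the partial Cholesky factorization, this gives the worst loss of negative curvature under each acceptance test, to within a constant depending on $\nu$. If the diagonal elements of $H$ are at most a fixed multiple $\kappa\ge1$ of $|\lambda_{\min}(H)|$, the full test reduces the worst loss from order $4^n$ to $\exp\big((2+o(1))\sqrt{n\ln n}\big)$. The diagonal test, followed by the shortened back substitution (3.2), attains the same exponent while examining only one row and the diagonal at each step.

## A. Singular values of Kahan's matrix

Estimates of the following kind are well known. We prove the forms used above.

**Lemma A.1.** *Let $k\ge2$ and $K>1$, and define $R$ and $\sigma=\|R^{-1}\|$ as in Section 2.2. Then*

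(a) *$\sigma\ge\max\{1,\frac12(1+c)^{k-1}\}$;*

(b) *the second largest singular value of $R^{-1}$ is at most one;*

(c) *$\|R^{-T}w\|=\sigma$ for a unit vector $w$ with positive components.*

**Proof.** The last diagonal element of $R^{-1}$ is one, so $\sigma\ge1$. Define $z$ by

$$z_{k-i}=\tfrac12\big((1+c)^i+(1-c)^i\big),\qquad0\le i<k.$$

Summing geometric series gives $(L(\theta)^Tz)_{k-i}=(1-c)^i$. Since $p_{k-i}=(1-c^2)^{-i}$,

$$\|R^Tz\|^2=\sum_{i=0}^{k-1}\Big(\frac{1-c}{1+c}\Big)^i\le\sum_{i=0}^{k-1}(1+c)^{-2i},\qquad\|z\|^2\ge\frac{(1+c)^{2(k-1)}}4\sum_{i=0}^{k-1}(1+c)^{-2i}.$$

This proves (a).

We have $L(\theta)+L(\theta)^T=(2+c)I-c\,ee^T$. If $e^Tz=0$, then $z^TL(\theta)^Tz\ge\|z\|^2$, so that $\|R^Tz\|\ge\|L(\theta)^Tz\|\ge\|z\|$. Hence at most one singular value of $R$ is less than one, which is (b).

The elements of $L(\theta)^{-1}$ below the diagonal are $c(1+c)^{i-j-1}>0$. Every element of $R^{-1}R^{-T}$ is therefore positive, and (c) follows from Perron's theorem. ∎
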